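# The Team Order Problem: A Randomized Relative-Error Approximation Scheme and a Matching Lower Bound under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Team Order problem we are given the probability that each player of one team beats each player of another, and we seek the pairing that maximizes the probability of winning a target number of independent matches. Aziz, Gan, Lisowski and Pourmiri gave a scheme with additive error $\varepsilon$ and running time $n^{O(\delta^{-1}\varepsilon^{-2})}$, where $\delta$ is the distance of the fractional input probabilities from $\{0,1\}$. We give a randomized scheme with *relative* error $\varepsilon$ in both the winning and the losing probability. It allows arbitrary rational probabilities and runs in time $\mathrm{poly}(|I|)\,(1/\varepsilon)^{O(\log(1/\varepsilon))}$ on an instance $I$. Under the randomized Exponential Time Hypothesis, the exponent is optimal up to a constant factor, even for additive error. We also prove that the problem is NP-complete. Finally, we remove the restriction on $\delta$ deterministically for additive error, and show that our relative-error scheme can be derandomized if and only if bipartite Exact Matching is in P.

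## 1 Introduction

Two teams meet in a series of one-on-one matches. The order of the second team is known, and the first team must decide who faces whom. Maximizing the expected number of wins is an assignment problem. What the team wants, however, is the best chance of winning *enough* matches, and this objective is not linear. The same objective arises whenever assigned pairs succeed independently and a quota of successes has to be met.

Aziz, Gan, Lisowski and Pourmiri [1] introduced this problem as Team Order. Their main theorem [1, Theorem 3] finds a line-up whose winning probability is within an additive $\varepsilon$ of the optimum, in time $n^{O(\delta^{-1}\varepsilon^{-2})}$. This bound is polynomial only when $\delta$ is bounded below, and the guarantee says little about a team that is very likely to win or to lose. They leave open the exact complexity of the problem and the existence of a fully polynomial-time approximation scheme (FPTAS). We address the following questions.

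> *Can the optimum be approximated with relative error, for arbitrary probabilities? How must the running time depend on the accuracy?*

**Contributions.** Our main result is a randomized algorithm that approximates both the optimal winning probability and the optimal losing probability within a factor $1\pm\varepsilon$ (Theorem 1). Its running time is $|I|^{O(1)}(1/\varepsilon)^{O(\log(1/\varepsilon))}$. Thus $\delta$ disappears, the exponent of the input size becomes an absolute constant, and the guarantee remains meaningful for exponentially small probabilities.

We then answer the two open questions of [1] (Theorem 2). Team Order is NP-complete. Under the Exponential Time Hypothesis (ETH), additive error $\varepsilon$ cannot be achieved in time $(|I|/\varepsilon)^{o(\log(1/\varepsilon))}$, so there is no FPTAS. Under randomized ETH the same bound applies to randomized algorithms, and so matches Theorem 1. Both results hold for the majority target.

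The algorithm of [1] is deterministic, so we also examine the role of randomness. We achieve additive error $\varepsilon$ deterministically in time $|I|^{O(1)}n^{O(\varepsilon^{-2}/\max\{\delta,\varepsilon\})}$, which is a polynomial-time approximation scheme for all instances (Theorem 3). For relative error, a deterministic polynomial-time constant-factor approximation exists if and only if bipartite Exact Matching is in P (Theorem 4).

Proofs omitted from the main text are in the appendix.

## 2 Related Work

**Team Competitions.** Besides the scheme above, [1] solves instances whose probabilities lie in a set $\{\alpha,\beta,0\}$. Broadie and Petkova [3] find optimal orders for all but boundedly many targets when probabilities are linear in the difference of strengths.

**Stochastic Combinatorial Optimization.** Li and Deshpande [11] and Li and Yuan [12] reduce expected utility maximization to exact-weight problems. For threshold objectives their schemes have additive error, relax the threshold, and have an exponent depending on $\varepsilon$. The closest algorithm to ours is De's scheme for knapsack with Bernoulli sizes [5]. It has additive error $\varepsilon$ in the overflow probability and takes time $\mathrm{poly}(n)(1/\varepsilon)^{\log^2(1/\varepsilon)}$. We follow its plan of separating large from small variance and matching moments by a pseudopolynomial algorithm. Our proof of Theorem 3 uses the heavy/light split of [12] and adapts the patching technique of Grandoni, Ravi, Singh and Zenklusen [8].

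**Poisson Binomial Distributions.** Moment matching for sums of indicators was developed by Daskalakis and Papadimitriou [4]. Diakonikolas, Kane and Stewart [6] used the Taylor coefficients of the logarithm of the Fourier transform, as we do, and showed that the size of an $\varepsilon$-cover depends on $\varepsilon$ as $(1/\varepsilon)^{\Theta(\log(1/\varepsilon))}$. Their lower bound concerns covers and does not imply that optimization is hard. Exponential tilting is classical, and is used in [16] to evaluate the tail of a single Poisson binomial distribution.

**Exact Matching.** This problem asks for a perfect matching with a prescribed number of red edges [15]. It has a randomized polynomial-time algorithm [14]. A preprint of Du [7] claims a deterministic one for bipartite graphs. None of our results relies on that claim.

## 3 The Team Order Problem

An instance $I$ consists of:

- two teams $T_1,T_2$ of $n$ players each;
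- a rational probability $p_e\in[0,1]$ for each edge $e\in E=T_1\times T_2$;
- a target $L\in\{1,\dots,n\}$. The *majority target* is $L=\lfloor n/2\rfloor+1$.

We write $|I|$ for the bit length of $I$. Let $\delta$ be the least value of $\min\{p_e,1-p_e\}$ over edges with $0<p_e<1$, or $1/2$ if there are none.

A *line-up* is a perfect matching $M\subseteq E$. Its number of wins $X_M$ is a sum of independent Bernoulli variables with means $p_e$, $e\in M$. We put
$$W(M)=\Pr[X_M\ge L],\qquad W^*=\max_M W(M).$$

> **Team Order**
> Input: An instance $I$ and a rational $w\in[0,1]$.
> Question: Is $W^*\ge w$?

The value $W(M)$ can be computed exactly in polynomial time [1, Proposition 1]. An algorithm therefore only needs to produce a list that contains a good line-up.

**Example 1.** Suppose that all $p_e\le1/4$ and the target is the majority. Hoeffding's inequality gives $W^*\le e^{-n/8}$. For large $n$, every line-up then meets the additive guarantee, including one that cannot win.

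Throughout, constants in $O(\cdot)$ are absolute unless stated otherwise.

## 4 Approximation Algorithm for Team Order

### 4.1 High-level Ideas

We multiply the odds of all edges by a common factor $\lambda$, chosen so that $L$ becomes a typical number of wins for the optimal line-up. The winning probability then splits into a product over edges and an expectation that is at least of the order of the reciprocal standard deviation. It remains to approximate this expectation with a correspondingly small additive error.

When the variance is large, three moments suffice. When it is small, we need $O(\log(1/\varepsilon))$ moments, but the higher ones can be rounded to a grid whose size does not depend on $n$. All these data fit into one integer weight per edge.

### 4.2 Preliminary Results

Fix an integer $\ell\ge1$, and put $\eta=2^{-\ell}$, $\zeta=\eta^{50}$ and $D=50\ell$.

**Moment Matching.** Given numbers $q_e\in[0,1]$, let $Y_M$ be a sum of independent Bernoulli variables with means $q_e$, $e\in M$. Let $E_0=\{e:q_e\le1/2\}$ and $E_1=E\setminus E_0$. Define
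$$u_e=\min\{q_e,1-q_e\},\qquad h(M)=|M\cap E_1|,\qquad s_{b,j}(M)=\sum_{e\in M\cap E_b}u_e^j,$$
and $\mu(M)=s_{0,1}(M)+s_{1,1}(M)$. Note that $\operatorname{Var}Y_M\le\mu(M)$.

**Lemma 1.** *Let $M,O$ be line-ups with $h(M)=h(O)$, and let $\mu=\mu(O)$. Suppose that $|s_{b,j}(M)-s_{b,j}(O)|\le\zeta$ for $b\in\{0,1\}$ and $1\le j\le3$. If $\mu\le\eta^{-2}$, suppose this for all $1\le j\le D$. Then*
$$\max_k\big|\Pr[Y_M\le k]-\Pr[Y_O\le k]\big|=O\big(\eta/\sqrt{1+\mu}\big).$$

**Tilting.** Let $\Gamma=\{2^a(1+b/n):0\le a\le|I|,\ 0\le b<n\}$, where $a,b$ are integers.

**Lemma 2.** *For each $\lambda\in\Gamma$ one can compute nonnegative integer edge weights $\omega_\lambda$ with the following properties.*

1. *The weights and the time to compute them are at most $|I|^{O(1)}2^{O(\ell^2)}$.*
2. *For every line-up $O$ with $W(O)>0$, there is a $\lambda\in\Gamma$ such that every line-up $M$ with $\omega_\lambda(M)=\omega_\lambda(O)$ satisfies $|W(M)-W(O)|=O(\eta)\,W(O)$.*

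**Exact Weights.** Suppose that a bipartite graph has integer weights in $[0,B]$. In time $\mathrm{poly}(n,B)$ one can find, with probability at least $9/10$, a perfect matching of prescribed total weight whenever one exists. This is the Exact Matching algorithm of [14], applied after a standard reduction: an edge of weight $w$ becomes a path with $2w+1$ edges, and $w$ of its odd-numbered edges are coloured red.

### 4.3 The Algorithm

The *complement* of an instance has probabilities $1-p_e$ and target $n-L+1$. In it, a line-up $M$ has winning probability $1-W(M)$.

> **Algorithm 1**
> 1. Set $\ell=\lceil\log_2(1/\varepsilon)\rceil+C$ for a sufficiently large constant $C$.
> 2. Start a list with a line-up that has as many edges of probability $1$ as possible.
> 3. For the instance and for its complement, for each $\lambda\in\Gamma$, and for each integer $0\le t\le n\max_e\omega_\lambda(e)$, search for a line-up of $\omega_\lambda$-weight $t$. Add any line-up found to the list.
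> 4. Return the listed line-up with the largest $W$.

**Theorem 1.** *For every instance and every $\varepsilon\in(0,1/2]$, Algorithm 1 runs in time $|I|^{O(1)}(1/\varepsilon)^{O(\log(1/\varepsilon))}$. With probability at least $2/3$, its output $M$ satisfies*
$$W(M)\ge(1-\varepsilon)W^*\qquad\text{and}\qquad 1-W(M)\le(1+\varepsilon)(1-W^*).$$

*Proof.* The time bound follows from Lemma 2. If $W^*=0$, every line-up is optimal. If $W^*=1$, some line-up has $L$ edges of probability $1$, so Step 2 finds an optimum.

Otherwise, apply Lemma 2 to an optimal line-up, once in the instance and once in its complement. This identifies two searches in Step 3, which both succeed with probability at least $4/5$. The first yields a line-up satisfying the first inequality, and the second yields one satisfying the second. The output is at least as good as both. ∎

## 5 Hardness of Team Order

By the sparsification lemma [10] and the usual splitting of variables, ETH implies that satisfiability cannot be decided in time $2^{o(N)}$ for *sparse formulas*. These are CNF formulas with at most $N$ variables and $N$ clauses, at most three literals per clause, and at most three occurrences of each variable. Randomized ETH gives the same statement for bounded-error algorithms.

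**Theorem 2.** *The following hold even for the majority target.*

1. *Team Order is NP-complete.*
2. *Under ETH, no deterministic algorithm finds a line-up with $W(M)\ge W^*-\varepsilon$ in time $(|I|/\varepsilon)^{o(\log(1/\varepsilon))}$. Under randomized ETH, no bounded-error algorithm does.*

Here the exponent is any function of $\varepsilon$ that is $o(\log(1/\varepsilon))$ as $\varepsilon\to0$.

### 5.1 High-level Ideas

A line-up can always use an edge of probability $0$, at the price of a single lost match. Large gadgets are therefore hard to enforce, and each of our choices controls only three uncertain matches. We tune these so that the winning probability is, up to a small error, a constant minus a variance.

For suitable parameters, this variance measures whether the chosen numbers are the values of a low-degree polynomial. Such a polynomial takes congruent values at $v$ and $v+p$, modulo $p$, for every prime $p$ above its degree. We use these congruences as wires, and route a formula of size $N$ through only $O(\sqrt N)$ choices. Routing constraints through a fixed network is in the spirit of Marx [13].

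### 5.2 Preliminary Results

**A Quadratic Objective.** Fix rationals $\sigma_1,\dots,\sigma_k\in[1/4,1/2]$. For $y\in[0,1]$, let
$$S_i=1-\sigma_iy,\qquad \Pi=\prod_iS_i,\qquad f_i=y/S_i.$$
Let $\nu$ be the beta distribution on $[0,1]$ with density
$$\frac{y^{-1/2}(1-y)^{k+1/2}}{\pi c_k},\qquad c_k=\binom{2k+1}{k}2^{-2k-1}\in\Big[\frac1{2k+2},\frac12\Big].$$
Its moments are rational and its mean is $1/(2k+4)$. Since $1-ky/2\le\Pi\le1$, the number $\alpha=\int\Pi\,d\nu$ lies in $[3/4,1]$.

Write $\langle f\rangle=\alpha^{-1}\int f\,\Pi\,d\nu$. For $x\in\mathbb R^k$, put
$$R_x=\sum_ix_if_i,\qquad Q(x)=\langle R_x^2\rangle-\langle R_x\rangle^2.$$

**Lemma 3.** *Suppose we are given the $\sigma_i$, an integer $U\ge1$, explicitly listed nonempty sets $V_i\subseteq\mathbb Z\cap[-U,U]$, and a rational $\theta\in(0,1)$. In polynomial time one can construct an instance with the majority target, and rationals $w_0$ and $\gamma$ with $(\theta/(2kU))^{O(1)}\le\gamma\le1$, such that*
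$$\Big|W^*-w_0+\gamma\min_{x\in V_1\times\dots\times V_k}Q(x)\Big|\le\gamma\theta.$$

**Lemma 4.** *There is an absolute integer constant $C_1$ such that, for all $x$ and $j\ge1$, the coefficient of $y^j$ in the Taylor series of $R_x$ has absolute value at most $C_1^k\sqrt{Q(x)}$.*

**Polynomials with Prescribed Values.** The next lemma supplies the hard choices.

**Lemma 5.** *From a sparse formula one can compute, in time $2^{O(\sqrt N\log N)}$, an integer $d=\Theta(\sqrt N)$ and sets $A_0,\dots,A_m\subseteq\{0,\dots,4^m\}$, where $m=20d$, such that:*

1. *if the formula is satisfiable, some polynomial $F$ of degree less than $d$ has $F(i)\in A_i$ for all $i$;*
2. *if it is unsatisfiable, no real polynomial of degree less than $2d$ has this property.*

### 5.3 The Reductions

*Proof of Theorem 2.* **Part 1.** The problem is in NP because $W(M)$ can be evaluated exactly. Given a Partition instance $a_1,\dots,a_k$, apply Lemma 3 with $\sigma_i=1/2$, $V_i=\{-a_i,a_i\}$ and $\theta=C_1^{-2k}/3$. Then $R_x=(\sum_i x_i)f_1$, and its coefficient of $y$ is $\sum_i x_i$.

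If a partition exists, then $\min Q=0$ and $W^*\ge w_0-\gamma\theta$. Otherwise Lemma 4 gives $\min Q\ge3\theta$, so $W^*\le w_0-2\gamma\theta$.

**Part 2.** Apply Lemma 5. If some $A_i$ is empty, the formula is unsatisfiable. Otherwise take $k=m+1$, with indices $i=0,\dots,m$, and set
$$\sigma_i=\frac14+\frac{\beta i}{m},\qquad V_i=\Big\{(-1)^{m-i}\binom mi a:a\in A_i\Big\},\qquad U=8^m.$$
Here $\beta\le1/4$ is a positive rational constant chosen below. Each $x\in\prod_i V_i$ corresponds to a unique polynomial $F$ of degree at most $m$ with $F(i)\in A_i$.

With $t=y/(1-y/4)\in[0,4/3]$, we have $f_i=t/(1-\beta it/m)$. Therefore
$$R_x=\sum_{j\ge0}(\beta/m)^jM_j\,t^{j+1},\qquad M_j=\sum_{i=0}^m(-1)^{m-i}\binom miF(i)\,i^j.$$
We have $|M_j|\le8^mm^j$, and $M_j$ is the $m$-th finite difference of $X^jF(X)$ at $0$.

Suppose that $F\ne0$ has degree $r$. Then $M_j=0$ for $j<m-r$, and $M_{m-r}$ is $m!$ times the leading coefficient of $F$. This coefficient is a nonzero integer multiple of $1/r!$, so $|M_{m-r}|\ge m!/r!$.

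If the formula is satisfiable, some choice has $r<d$ or $F=0$. For this choice and all $y\in[0,1]$,
$$|R_x(y)|\le\tfrac43\,8^m\sum_{j>m-d}(4\beta/3)^j\le22^m\beta^{m-d}.$$
Setting $\theta=(22^m\beta^{m-d})^2$, we obtain $\min Q\le\theta$.

If the formula is unsatisfiable, every choice has $r\ge2d$. The coefficient of $y^{m-r+1}$ in $R_x$ then has absolute value at least
$$(\beta/m)^{m-r}\,m!/r!\ \ge\ \beta^{m-2d}\,m!/m^m\ \ge\ 3^{-m}\beta^{m-2d}.$$
By Lemma 4, $\sqrt{Q(x)}\ge C_1^{-m-1}3^{-m}\beta^{m-2d}$. Since $d=m/20$, a sufficiently small absolute constant $\beta$ ensures both $\min Q\ge9\theta$ in this case and $\theta\le2^{-m}$.

Now apply Lemma 3 and put $\varepsilon=\gamma\theta$. In the satisfiable case $W^*\ge w_0-2\varepsilon$, and in the unsatisfiable case $W^*\le w_0-8\varepsilon$. A line-up with additive error $\varepsilon$ distinguishes the two. Since $|I|=2^{O(m)}$ and $\varepsilon=2^{-\Theta(m)}$, the assumed algorithm would decide satisfiability in time $2^{o(m^2)}=2^{o(N)}$. ∎

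## 6 Deterministic Algorithms

For additive error, the restriction on $\delta$ can be removed without randomness. We use the following rounding lemma.

**Lemma 6.** *Let $x$ be a rational fractional perfect matching of a bipartite graph whose edges are red or blue. Let $c_1,c_2,c_3$ be nonnegative rational edge weights. In polynomial time one can find a fractional matching $x'$ that is integral on the blue edges and satisfies*
$$|c_j\cdot x'-c_j\cdot x|=O\Big(\max_{e\text{ blue}}c_j(e)\Big),\qquad j=1,2,3.$$
*An empty maximum is read as $0$.*

**Theorem 3.** *For every instance and every $\varepsilon\in(0,1/2]$, a line-up with $W(M)\ge W^*-\varepsilon$ can be found deterministically in time $|I|^{O(1)}n^{O(\varepsilon^{-2}/\max\{\delta,\varepsilon\})}$.*

The exponent is never of larger order than that of [1], and it is $O(\varepsilon^{-3})$ for every $\delta$. For relative error, the need for randomness is exactly that of Exact Matching.

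**Theorem 4.** *With the target $L$ part of the input, the following are equivalent.*

1. *Bipartite Exact Matching is in P.*
2. *A deterministic algorithm achieves the guarantee and running time of Theorem 1.*
3. *For some constant $c>0$, a deterministic polynomial-time algorithm always finds a line-up with $W(M)\ge cW^*$.*

## 7 Conclusion

Under randomized ETH, the cost of approximating Team Order by randomized algorithms is $\mathrm{poly}(|I|)\,2^{\Theta(\log^2(1/\varepsilon))}$, for additive and relative error alike. The constants in our exponents are large, and we have not tried to make the algorithms practical.

Two questions remain. First, can additive error $\varepsilon$ be achieved deterministically in time $f(\varepsilon)\,\mathrm{poly}(|I|)$ without an algorithm for Exact Matching? Second, our hard instances use very precisely specified probabilities. Is the exact problem still NP-hard when all denominators are polynomially bounded?

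## Appendix

### Proof of Lemma 1

Put $P_{b,M}(w)=\prod_{e\in M\cap E_b}(1+u_ew)$. With $w=e^{it}-1$, the characteristic function of $Y_M$ is
$$\phi_M(t)=e^{ih(M)t}P_{0,M}(w)P_{1,M}(\bar w).$$
The differences $\Pr[Y_M\le k]-\Pr[Y_O\le k]$ are the Fourier coefficients of $(\phi_O-\phi_M)/w$. It therefore suffices to bound
$$\int_{-\pi}^{\pi}\frac{|\phi_M(t)-\phi_O(t)|}{|w|}\,dt.\tag{1}$$

If $|1+w|=1$, then $|1+uw|^2=1-u(1-u)|w|^2$. Hence, for such $w$,
$$|P_{b,M}(w)|\le\exp\big(-s_{b,1}(M)|w|^2/4\big).\tag{2}$$
For every complex $w$ with $|w|\le1$, we have $P_{b,M}=P_{b,O}\,e^{\Delta_b}$, where
$$\Delta_b(w)=\sum_{j\ge1}\frac{(-1)^{j-1}}{j}\big(s_{b,j}(M)-s_{b,j}(O)\big)w^j.$$
Each difference in this sum has absolute value at most $2^{1-j}(\mu+1)$. We will use the inequality $|e^a-e^{a'}|\le|a-a'|\max\{|e^a|,|e^{a'}|\}$.

**Case 1: $\mu>\eta^{-2}$.** For $|w|\le1$ we have $|\Delta_b(w)|=O(\zeta|w|+\mu|w|^4)$. By (2),
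$$|\phi_M-\phi_O|=O\big((\zeta|w|+\mu|w|^4)e^{-\mu|w|^2/4}\big).$$
For $|w|>1$, this bound follows from (2) alone, since $\mu|w|^4\ge1$. As $2|t|/\pi\le|w|\le|t|$, the integral (1) is $O(\zeta\mu^{-1/2}+\mu^{-1})=O(\eta\mu^{-1/2})$.

**Case 2: $\mu\le\eta^{-2}$.** For $|w|\le1$ we now have $|\Delta_b(w)|\le\xi|w|$, where
$$\xi=D\zeta+2^{1-D}(\mu+1)=O(\eta^{44}).$$
Fix $b$, let $s=s_{b,1}(O)$, and consider the polynomial $G_b=(P_{b,M}-P_{b,O})/w$.

On $|w|=1$ we have $|G_b|=O(\xi e^s)$, and on $|w|=4$ we have $|G_b|=O(e^{4s})$. Hadamard's three-circle theorem and the maximum principle give
$$|G_b(w)|=O\big(\xi^{1/2}e^{5s/2}\big)\qquad(|w|\le2).\tag{3}$$

Now let $|1+w|=1$. If $|w|\le1$, then (2) gives $|G_b(w)|\le\xi$. If $|w|>1$, then (2) gives $|G_b(w)|=O(e^{-s/4})$. Take the geometric mean of this last bound and (3), with weights $10/11$ and $1/11$. The factors involving $s$ cancel, leaving $O(\xi^{1/22})=O(\eta^2)$.

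The integrand of (1) is at most $|G_0(w)|+|G_1(\bar w)|$. It is therefore $O(\eta^2)=O(\eta/\sqrt{1+\mu})$. ∎

### Proof of Lemma 2

For $\lambda\in\Gamma$, put
$$z_e=1-p_e+\lambda p_e,\qquad q_e=\lambda p_e/z_e,\qquad Z(M)=\prod_{e\in M}z_e.$$
Then $\Pr[X_M=k]=\lambda^{-k}Z(M)\Pr[Y_M=k]$. Consequently
$$W(M)=\lambda^{-L}Z(M)\,\mathbf E\,g(Y_M),\qquad g(k)=\lambda^{L-k}\mathbf 1[k\ge L].\tag{4}$$

**The choice of $\lambda$.** We claim that some $\lambda\in\Gamma$ satisfies
$$\mathbf E\,g(Y_O)\ge e^{-1}\max_k\Pr[Y_O=k].$$
The sequence $a_k=\Pr[X_O=k]$ is log-concave, and its support is an interval. If it has a mode that is at least $L$, take $\lambda=1$.

Otherwise $a_{L-1}\ge a_L>0$, because $W(O)>0$. Since $a_L\ge2^{-|I|}$, the ratio $\lambda_*=a_{L-1}/a_L$ lies in $[1,2^{|I|}]$. The log-concave sequence $a_k\lambda_*^k$ has equal terms at $L-1$ and $L$, so it is maximal at $L$. Choose $\lambda\in\Gamma$ with $\lambda\le\lambda_*\le(1+1/n)\lambda$. Then $a_k\lambda^k\le e\,a_L\lambda^L$ for every $k$, which proves the claim.

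By Chebyshev's inequality, this $\lambda$ satisfies
$$\mathbf E\,g(Y_O)=\Omega\big(1/\sqrt{1+\mu(O)}\big).\tag{5}$$

**The weights.** Give each edge eight *fine digits* $\varphi_0,\dots,\varphi_7$, namely
$$\mathbf 1[e\in E_1],\qquad\lfloor\log_{1+\eta/n}z_e\rfloor,\qquad \mathbf 1[e\in E_b]\,\lfloor nu_e^j/\zeta\rfloor\quad(b\in\{0,1\},\ 1\le j\le3).$$
Give it also $2(D-3)$ *coarse digits* $\psi_0,\psi_1,\dots$, namely
$$\mathbf 1[e\in E_b]\,\lfloor u_e^j/\zeta^3\rfloor\qquad(b\in\{0,1\},\ 4\le j\le D).$$
Let $A=\mathrm{poly}(|I|,1/\eta)$ be an integer exceeding $n$ times every fine digit. Define
$$\omega_\lambda(e)=\sum_{i=0}^7\varphi_i(e)A^i+A^8\sum_i\psi_i(e)\,\zeta^{-4i}.$$
These weights satisfy the stated bounds on size and time.

Suppose that $\omega_\lambda(M)=\omega_\lambda(O)$. The fine digits produce no carries, so each has the same sum over $M$ as over $O$. Thus $h(M)=h(O)$, the ratio $Z(M)/Z(O)$ lies in $[e^{-\eta},e^\eta]$, and the power sums with $j\le3$ agree to within $\zeta$.

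If $\mu(O)\le\eta^{-2}$, it follows that $\mu(M)\le2\eta^{-2}$. Each coarse digit then sums to at most $2\eta^{-2}\zeta^{-3}<\zeta^{-4}$ over either line-up. So the coarse digits also produce no carries, and their sums agree. Rounding $u_e^j$ down to a multiple of $\zeta^3$ loses at most $\min\{\zeta^3,u_e^2\}\le\zeta^{3/2}u_e$. Over either line-up the total loss is at most $2\eta^{-2}\zeta^{3/2}\le\zeta$.

Lemma 1 therefore applies. The function $g$ has total variation at most $2$, so summation by parts gives
$$|\mathbf E\,g(Y_M)-\mathbf E\,g(Y_O)|=O\big(\eta/\sqrt{1+\mu(O)}\big).$$
Together with (4) and (5), this proves the lemma. ∎

### Proof of Lemma 3

Let $\kappa=\theta/(Ck^3U^2)$ for a large integer constant $C$. Put
$$t_i=(1+y)/S_i,\qquad d_i=\sum_{j\ne i}\langle t_jf_i\rangle.$$
On $[0,1]$ we have $0\le f_i\le2$ and $1\le t_i\le4$, so $0\le d_i\le8k$.

The numbers $\alpha$, $\langle f_i\rangle$ and $d_i$ are obtained by integrating polynomials against $\nu$. They are rational and computable in polynomial time. By expanding $1/S_i$ as a geometric series, we can also compute a rational $v_i$ within $\kappa$ of $\langle f_i^2\rangle-\langle f_i\rangle^2$.

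**Three matches for each option.** For $a\in V_i$, define
$$\begin{aligned}
S_{i,a}&=S_i\cdot(1-\kappa^2af_i)=1-(\sigma_i+\kappa^2a)y,\\
B_{i,a}&=S_i\cdot\big(t_i+\kappa a(f_i-\langle f_i\rangle)+\kappa^2ad_i-\kappa^3a^2v_i\big).
\end{aligned}$$
Both are linear polynomials in $y$. We have $\sigma_i+\kappa^2a\in[1/8,3/4]$. Both coefficients of $B_{i,a}$ are $1+O(\kappa U)$, and hence lie in $[1/2,2]$.

Substitute $y=(2-z-z^{-1})/4$, and define the Laurent polynomial
$$g_{i,a}(z)=S_{i,a}+\kappa^4(1-z^{-1})B_{i,a}.$$
Then $z^2g_{i,a}(z)$ is a polynomial of degree at most three, with value $1$ at $z=1$. It is positive at $z=0$ and at $z=-1$. It is negative at $z=-100$ and at $z=-1/100$: there $25<y<26$, so $S_{i,a}<-2$, while the second term of $g_{i,a}$ is less than $1$.

It therefore has three negative roots $-r_1,-r_2,-r_3$, and equals $\prod_l(z+r_l)/(1+r_l)$. This is the generating function of the number of wins in three matches with probabilities $1/(1+r_l)$. We use these exact probabilities for now and round them at the end.

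**The instance.** Component $i$ has one terminal player in each team. For each $a\in V_i$, join the two terminals by a path of five edges with four new inner vertices. The odd-numbered edges carry the three probabilities above, and the even-numbered edges have probability $1$.

Add $2k+1$ disjoint edges of probability $1/2$ on new players. Put $L=2\sum_i|V_i|+k+1$, and add further players until $n=2L-1$. All remaining pairs have probability $0$.

A perfect matching of component $i$ uses the odd edges of exactly one path $x_i\in V_i$ and the even edges of all other paths. Its number of wins, minus $2|V_i|$, has generating function $g_{i,x_i}$. We call such a component *active*.

Every other matching of the component has at most $2|V_i|$ edges. It is thus no better than taking all even edges, which gives $2|V_i|$ certain wins. Hence $W^*$ is obtained by using all the fair edges and optimizing over a set $\mathcal A$ of active components and options $x_i$, $i\in\mathcal A$.

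**The winning probability.** For a Laurent polynomial $G=\sum_jG_jz^j$, let $\Lambda(G)=G_0/2+\sum_{j\ge1}G_j$. The number of wins in $2k$ of the fair matches, minus $k$, has generating function $(1-y)^k$. The last fair match breaks ties. Thus
$$W=\Lambda\Big((1-y)^k\prod_{i\in\mathcal A}g_{i,x_i}\Big).$$

If $G$ is a polynomial in $y$, then $G_j=G_{-j}$. So $\Lambda(G)$ is half the value of $G$ at $z=1$. Moreover, substituting $z=e^{it}$ and $y=\sin^2(t/2)$ gives
$$\Lambda\big((1-z^{-1})G\big)=\frac{G_0+G_1}{2}=\frac1\pi\int_0^1G(y)\sqrt{\frac{1-y}{y}}\,dy.$$
As Laurent polynomials, $1-y$ and $S_{i,a}$ have coefficient $\ell_1$-norm $1$, and $(1-z^{-1})B_{i,a}$ has norm at most $8$. Expanding the product and using $c_k\ge1/(2k+2)$, we get
$$W=\frac12+c_k\kappa^4\big(J+O(k^3\kappa^4)\big),\qquad J=\int\sum_{i\in\mathcal A}B_{i,x_i}\prod_{j\in\mathcal A\setminus\{i\}}S_{j,x_j}\,d\nu.\tag{6}$$

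**All components are active at the optimum.** We have $J=J_0(\mathcal A)+O(\kappa kU)$, where
$$J_0(\mathcal A)=\int(1+y)\sum_{i\in\mathcal A}\prod_{j\in\mathcal A\setminus\{i\}}S_j\,d\nu.$$
Adding an index $l\notin\mathcal A$ increases $J_0$ by
$$\int(1+y)\Big(\prod_{j\in\mathcal A}S_j-\sigma_ly\sum_{i\in\mathcal A}\prod_{j\in\mathcal A\setminus\{i\}}S_j\Big)d\nu\ \ge\ \int\Big(1-\frac{3ky}2\Big)d\nu\ >\ \frac14.$$
For large $C$ this exceeds all the error terms. So the optimum has $\mathcal A=[k]$.

**The quadratic term.** For $\mathcal A=[k]$,
$$\frac J\alpha=\sum_i\Big\langle\big(t_i+\kappa x_i(f_i-\langle f_i\rangle)+\kappa^2x_id_i-\kappa^3x_i^2v_i\big)\prod_{j\ne i}(1-\kappa^2x_jf_j)\Big\rangle.$$
We collect powers of $\kappa$.

- The constant term is $J_0([k])/\alpha$.
- The coefficient of $\kappa$ is $0$.
- The coefficient of $\kappa^2$ is $\sum_ix_id_i-\sum_{i\ne j}x_j\langle t_if_j\rangle=0$.
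- The coefficient of $\kappa^3$ is $-\sum_ix_i^2v_i-\sum_{i\ne j}x_ix_j\big(\langle f_if_j\rangle-\langle f_i\rangle\langle f_j\rangle\big)=-Q(x)+O(\kappa kU^2)$.
- The remaining terms total $O(\kappa^4k^3U^2)$, since $\kappa kU\le1/C$.

Set $w_0=\frac12+c_k\kappa^4J_0([k])$ and $\gamma=\alpha c_k\kappa^7$. Then (6) becomes
$$W=w_0-\gamma Q(x)+O(\gamma\kappa k^3U^2).$$
For large $C$, the error is at most $\gamma\theta/2$.

Finally, use bisection to approximate the probabilities $1/(1+r_l)$ by rationals, to within $\gamma\theta/(2n)$. This changes the winning probability of every line-up by at most $\gamma\theta/2$. ∎

### Proof of Lemma 4

The function $G=\Pi\cdot(R_x-\langle R_x\rangle)$ is a polynomial of degree at most $k$. Since $\alpha,\Pi\le1$ and the density of $\nu$ is at least $2^{-k-1}$ on $(0,1/2]$,
$$Q(x)=\frac1\alpha\int\frac{G^2}{\Pi}\,d\nu\ \ge\ 2^{-k-1}\int_0^{1/2}G^2\,dy.$$
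The orthonormal Legendre polynomials on $[0,1/2]$ of degree at most $k$ have coefficients of size $2^{O(k)}$. Expanding $G$ in this basis shows that its coefficients have size at most $2^{O(k)}\sqrt{Q(x)}$.

The Taylor coefficients of $1/\Pi$ are nonnegative and sum to $1/\Pi(1)\le2^k$. The lemma follows from $R_x-\langle R_x\rangle=G/\Pi$. ∎

### Proof of Lemma 5

We may assume that $N$ is large. We use Vinogradov's three-primes theorem in the following form, a special case of [9, Corollary 1.7]:

> There is a constant $c>0$ such that every sufficiently large odd $s$ has at least $cs^2/\log^3s$ representations $s=p_1+p_2+p_3$ by primes with $|p_l-s/3|\le s/1000$.

**From the formula to an array.** Let $g=\lceil\sqrt N\rceil$ and $h=9g$. Split the variables into $h$ blocks of size at most $g$, some of them empty. Each clause shares a block with fewer than $h$ other clauses. We can thus colour the clauses greedily with $h$ colours so that clauses meeting a common block have different colours.

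Consider $h\times h$ arrays with entries in $\{0,\dots,7\}$, whose rows $a$ and columns $b$ are numbered from $0$. At most one clause of colour $b$ meets block $a$. Cell $(a,b)$ is meant to record the values of that clause's variables in block $a$, and to be $0$ if there is no such clause.

Call row $a$ *valid* if it arises in this way from an assignment to block $a$. Call column $b$ *valid* if its recorded values satisfy all clauses of colour $b$. The formula is satisfiable if and only if some array has all rows and columns valid.

**Choosing primes.** Let $H=Kh$, where the constant $K$ is a large multiple of $100$. Put $m=4H$ and $d=H/5$. Let $\mathcal P$ be the set of primes in $[0.99H,1.01H]$.

Cell $(a,b)$ has *length* $s=3H+1+2(b-a)$, which is odd and within $2h$ of $3H$. For each possible length $s$, independently choose a uniformly random representation $s=p_1(s)+p_2(s)+p_3(s)$ as in Vinogradov's theorem. These primes lie in $\mathcal P$.

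Fix $p\in\mathcal P$. By the prime number theorem, the number of triples from $\mathcal P$ that contain $p$ and have sum within $2h$ of $3H$ is $O(Hh/\log^2H)$. The implied constant is independent of $K$ once $h$ is large. So the expected number of lengths whose triple contains $p$ is $O(K^{-1}\log H)$.

Let $r=\lfloor\frac1{10}\log_2H\rfloor$. By the Chernoff bound, at least $r$ lengths use $p$ with probability at most $(O(1/K))^r$. This is at most $H^{-2}$ for large $K$. Hence there is a choice in which every prime is used by at most $3r$ pairs $(s,l)$. Exhaustive search finds one in time $H^{O(h)}=2^{O(\sqrt N\log N)}$.

For each $p$, assign distinct positions in $\{0,\dots,3r-1\}$ to the pairs $(s,l)$ with $p_l(s)=p$. For an integer $u$, let $\mathrm{dig}_{s,l}(u)$ be the base-$8$ digit of $u\bmod p_l(s)$ in the assigned position. Since $8^{3r}\le H^{0.9}<p$, these digits can be prescribed freely.

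**The lists.** The *route* of a cell $(a,b)$ of length $s$ consists of the nodes
$$v_0=2a,\qquad v_l=v_{l-1}+p_l(s)\quad(l=1,2,3).$$
It ends at $v_3=3H+1+2b\le m$. Let $A_i$ be the set of $u\in\{0,\dots,4^m\}$ that meet all of the following conditions.

- If $i=2a$ for a row $a$, then the digits $\mathrm{dig}_{s,1}(u)$ of the cells in that row form a valid row.
- If $i=3H+1+2b$ for a column $b$, then the digits $\mathrm{dig}_{s,3}(u)$ of the cells in that column form a valid column.
- If $i=v_l$ on a route of length $s$, with $l\in\{1,2\}$, then $\mathrm{dig}_{s,l}(u)=\mathrm{dig}_{s,l+1}(u)$.

These sets can be listed in time $2^{O(m)}$.

**Soundness.** Suppose that $F$ has degree less than $2d$ and $F(i)\in A_i$ for all $i$. Its finite differences at $0$ are integers, so $F$ is an integer combination of the polynomials $\binom Xj$ with $j<2d$. Every $p\in\mathcal P$ exceeds $2d$, and therefore
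$$F(v+p)\equiv F(v)\pmod p\qquad\text{for all integers }v.\tag{7}$$
By (7) and the third condition, $\mathrm{dig}_{s,1}(F(v_0))=\mathrm{dig}_{s,3}(F(v_3))$ on every route. These common values form an array whose rows and columns are valid. So the formula is satisfiable.

**Completeness.** Take an array with valid rows and columns. For each cell and each $l\in\{1,2,3\}$, we require $\mathrm{dig}_{s,l}(F(v_{l-1}))$ to equal the entry of that cell.

These requirements do not conflict. A prime and a digit position determine $(s,l)$. Two cells of the same length lie in different rows $a\ne a'$, so their nodes $v_{l-1}$ differ by $2(a-a')$, which is nonzero modulo that prime.

For $l\in\{0,1,2\}$, all nodes $v_l$ lie in $[lH-H/50,\ lH+H/50+2h]$. The requirements thus involve at most $3(H/25+2h+1)\le d$ nodes in total. For each $p\in\mathcal P$, interpolation over $\mathbb F_p$ meets them with a polynomial of degree less than $d$.

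Write these polynomials in the basis $\binom Xj$, $j<d$, and combine their coefficients by the Chinese remainder theorem. We obtain
$$F=\sum_{j<d}b_j\binom Xj,\qquad 0\le b_j<\prod_{p\in\mathcal P}p\le4^{2H}=2^m.$$
Then $0\le F(i)\le4^m$ for $0\le i\le m$. The requirements and (7) give $F(i)\in A_i$ for all $i$. ∎

### Proof of Lemma 6

We use the following theorem of Stromquist and Woodall [17]. Given $r$ finite nonatomic measures on an interval and $\theta\in[0,1]$, some union of at most $r$ intervals carries a fraction $\theta$ of each measure.

Replace $x$ by a vertex of the polytope of fractional perfect matchings with the same three weights. The fractional edges of $x$ form a graph of minimum degree at least two. Its cycle space has dimension at most three, since otherwise some nonzero combination of alternating cycles would preserve all three weights. This graph therefore splits into $O(1)$ paths or cycles whose inner vertices have degree two. We treat each of them separately.

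Along such a path or cycle, $x$ equals some $\theta$ on the odd edges and $1-\theta$ on the even edges. Cut it after every blue edge into *segments*. Replacing $\theta$ by a new parameter $\theta'$ on one segment changes $c_j\cdot x$ by $(\theta'-\theta)\Delta_j$. Here $\Delta_j$ is the $c_j$-weight of the segment's odd edges minus that of its even edges.

Keep the parameter $\theta$ on the first and last segments. Represent the others by consecutive unit intervals, and define three signed measures with densities $\Delta_j$ on them. Apply the theorem to their positive and negative parts, obtaining a union $A$ of at most six intervals. Give each segment a parameter equal to the length of its intersection with $A$. All three weights are preserved.

Such parameters can be found in polynomial time. Enumerate the $O(1)$ segments containing endpoints of $A$ and the $0/1$ values on the runs between them, and solve a linear program for the rest.

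All but $O(1)$ segments now have a parameter in $\{0,1\}$ that equals the parameter of the next segment. In each exceptional segment, including the first and the last, set the blue edge to zero if there is one. This restores all degree constraints and makes the blue edges integral. It changes the weights only through $O(1)$ blue edges. ∎

### Proof of Theorem 3

Let $\eta=\varepsilon/C$ for a large constant $C$, and let $O$ be optimal. We try all possibilities for the guesses in both cases below, and return the best line-up found.

**Case 1: $\operatorname{Var}X_O\ge\eta^{-2}$.** Guess the integer parts of the mean and variance of $X_O$. By linear programming, find a fractional perfect matching whose weights under $c_1=p$ and $c_2=p(1-p)$ are within $1$ of those of $O$.

Apply Lemma 6 with all edges blue and $c_3=1$. The result is a matching with $n-O(1)$ edges, which we complete to a line-up $M$. The mean and variance of $X_M$ are within $O(1)$ of those of $X_O$.

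By the Berry–Esseen theorem, both distribution functions are within $O(\eta)$ of their normal approximations. These two normal distribution functions also differ by $O(\eta)$. So $W(M)\ge W^*-O(\eta)$.

**Case 2: $\operatorname{Var}X_O<\eta^{-2}$.** At most $2\eta^{-2}/\max\{\delta,\eta\}$ edges of $O$ have $p_e\in[\eta,1-\eta]$. Guess them. Then delete their endpoints and all other edges with probability in this range.

Colour a remaining edge red if $p_e>1-\eta$ and blue if $p_e<\eta$. Put
$$c_1=\mathbf 1_{\rm red},\qquad c_2=(1-p)\mathbf 1_{\rm red},\qquad c_3=p\,\mathbf 1_{\rm blue}.$$
Let $O'$ be the rest of $O$. Guess $h=c_1(O')$, and guess $c_2(O')$ and $c_3(O')$ to within $\eta$. Linear programming and Lemma 6 give a fractional matching $x'$, integral on the blue edges, with
$$c_1\cdot x'=h,\qquad c_2\cdot x'\le c_2(O')+O(\eta),\qquad c_3\cdot x'\ge c_3(O')-O(\eta).$$
By the integrality of minimum-cost flows, we can replace the red part of $x'$ by $h$ disjoint red edges that avoid the chosen blue edges and have no larger $c_2$-weight.

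Apart from the guessed edges, the number of wins is $h$, minus the red losses, plus the blue wins. A sum of independent Bernoulli variables with means at most $\eta$ is within $\eta$, in total variation, of the Poisson variable with the same mean [2]. Apply this to the red losses and the blue wins, both of our matching and of $O'$.

Poisson variables increase stochastically with their mean, and changing the mean by $t$ changes their law by at most $t$ in total variation. Hence any completion $M$ of our matching has $W(M)\ge W^*-O(\eta)$.

The number of guesses is within the stated time bound. ∎

### Proof of Theorem 4

Algorithm 1 uses randomness only for Exact Matching, whose search version reduces to its decision version by deleting edges. So (1) implies (2). Clearly (2) implies (3).

Assume (3). Let $G$ be a red-blue bipartite graph with $m$ edges, in which we seek a perfect matching with $r$ red edges. We may assume that its sides are equal and that it has no isolated vertices. Put $A=Cm^2$ and $K=A^2$, where $C$ is a large even constant depending on $c$.

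Replace each edge by a path with $2K^2$ inner vertices. The resulting graph $G'$ has $n\le2mK^2$ vertices per side, and its perfect matchings correspond to those of $G$. Label the inner vertices of each red path periodically by $2A,\,A/2,\,A,\,A$. Label all other vertices by $A$. The product of all labels is $K^n$.

For an edge $e$ of $G'$, let $1+\rho_e$ be the product of the labels of its endpoints. For all other pairs, let $\rho_e=0$. Set $p_e=\tau\rho_e$, where $\tau=1/(4nK)$.

For a line-up $M$, let $Z(M)=\prod_{e\in M}(1+\rho_e)$. Let $Y_M$ be a sum of independent Bernoulli variables with means $\rho_e/(1+\rho_e)$, $e\in M$. Then
$$\sum_{S\subseteq M,\ |S|=L}\ \prod_{e\in S}p_e=\tau^LZ(M)\Pr[Y_M=L].$$
This quantity is at least $W(M)$ by the union bound. It is at most $2W(M)$ because $\sum_{e\in M}p_e\le1/2$.

If $M$ is not a perfect matching of $G'$, at least two labels are missing from $Z(M)$, so $Z(M)\le4K^{n-1}$. If $M$ corresponds to a perfect matching of $G$ with $j$ red edges, then
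$$Z(M)=K^n,\qquad \mathbf E\,Y_M=n-\frac nK-\frac{jK}4,\qquad \operatorname{Var}Y_M\le\frac{2n}K\le4mK.$$
For the mean, note that each selected red path has $K^2/2$ matched edges with label product $2K$, and equally many with label product $K/2$. All other matched edges have label product $K$.

Suppose that a line-up $O$ corresponds to a solution with $r$ red edges. By Chebyshev's inequality, some integer $L$ within $4\sqrt{mK}$ of $\mathbf E\,Y_O$ has $\Pr[Y_O=L]=\Omega(1/\sqrt{mK})$.

For $j\ne r$, this $L$ is at distance at least $K/8$ from $\mathbf E\,Y_M$, so $\Pr[Y_M=L]=O(m/K)$. Thus every line-up $M$ that does not correspond to a solution satisfies
$$W(M)/W(O)=O\big(\sqrt{m^3/K}\big)=O(1/C)<c.$$
With this target, the assumed algorithm must return a solution. Running it for all $L\in\{1,\dots,n\}$ and checking the outputs decides Exact Matching in polynomial time. ∎
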